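# Backpropagating Derivative Labels Samples the Bayesian Posterior of a Wide ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev training of a relu network uses the convention $\sigma''=0$, so it ignores the jumps of its own loss. We ask what distribution the resulting network has. For a wide network of any depth, trained on derivatives in directions orthogonal to the inputs, we prove that its predictions are a sample from the Bayesian posterior whose prior is the initialization. This holds whichever layers are trained, and no noise is injected. For two-layer networks we prove that the entire weight vector is close in total variation to a sample from an explicit finite-width posterior. The same holds at any depth after a vanishing correction to the updates of the middle layers.

## 1 Introduction

Sobolev training [6] fits a network to derivatives of a target function as well as to its values. Cocola and Hand [5] studied it for an overparameterized two-layer relu network, with finitely many directional derivatives prescribed at each input. They adopt the rule used by automatic differentiation, $\sigma'(z)=\mathbb I\{z>0\}$ and $\sigma''=0$, and ask whether the labels are fitted. Many networks fit the same labels, and the initialization is random. It is therefore natural to ask *which distribution over these networks the training produces*.

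For value labels the answer is known, and it is not the Bayesian posterior. The initial function has one covariance, the NNGP kernel, while training is driven by another, the neural tangent kernel [12,15]. The known routes to a posterior sample change the procedure. One can train only the last layer [16,15], add Langevin noise [17], reparameterize the last layer [11], or alter the model so that its prior covariance is the tangent kernel [10]. For smooth activations, losses involving derivatives are again governed by a tangent kernel [14].

With relu, a derivative of the network jumps whenever a neuron switches on or off [9], and backpropagation does not see these jumps. Update rules that are not true gradients can be governed by kernels other than the Gram matrix of the updates. This was shown for surrogate gradients in [8], and for quantized three-layer networks in [7] by counting threshold crossings. Those kernels are in general not symmetric.

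In this paper we show that, for derivatives in directions orthogonal to the inputs, the jumps complete the Gram matrix of *each layer* to exactly the NNGP covariance. Ordinary backpropagation on such labels therefore samples the posterior, even if only the first layer of a deep network is trained. Value labels can be included by sending their residuals to the last layer only.

## 2 Main Result

An *observation* is a pair $(x_j,v_j)$ of unit vectors in $\mathbb R^d$, $j=1,\dots,N$. It is a *derivative* if $v_j\perp x_j$ and a *value* if $v_j=x_j$. The first $n$ observations have labels $y\in\mathbb R^n$, and the others are held out.

The network has $L\ge1$ hidden layers of width $m$, scalar output, and weights $\theta=(W^1,\dots,W^{L+1})$. All weights are initialized i.i.d. $\mathcal N(0,1)$. With $s=\sqrt{2/m}$, $z_j^0=x_j$ and $u_j^0=v_j$, put
$$h_j^l=W^lz_j^{l-1},\qquad z_j^l=sD_j^lh_j^l,\qquad q_j^l=W^lu_j^{l-1},\qquad u_j^l=sD_j^lq_j^l,$$
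where $D_j^l=\operatorname{diag}\sigma'(h_j^l)$ contains the *gates*. The output is $f(x_j)=h_j^{L+1}$. The prediction $p_j(\theta)=q_j^{L+1}$ is $v_j^T\nabla_xf(x_j)$, which for a value equals $f(x_j)$. We write $p_{[n]}$ for the labelled predictions and $e=y-p_{[n]}$ for the residuals.

The backward pass is
$$\beta_j^{L+1}=1,\qquad b_j^l=(W^{l+1})^T\beta_j^{l+1},\qquad \beta_j^l=sD_j^lb_j^l .$$
Backpropagation of the squared residuals, with learning rates $\mu_j^l\ge0$, gives the flow
$$\dot W^l=\sum_{j\le n}\mu_j^l\,e_j\,\beta_j^l\,(u_j^{l-1})^T,\qquad l=1,\dots,L+1. \tag{1}$$
Training all layers on derivative labels in the usual way is the case $\mu_j^l\equiv1$.

We treat discrete and continuous time together. Put $[t]=\eta\lfloor t/\eta\rfloor$ for a step size $\eta>0$, and $[t]=t$ for $\eta=0$. A *trajectory* is an absolutely continuous path whose velocity at almost every $t$ is the right side of (1) at $\theta([t])$. A gate with zero preactivation may take either value, and the velocity may be any convex combination of the resulting vectors. This covers gradient descent as well as classical and Filippov solutions of (1).

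**Assumption 1.** *Every observation is a value or a derivative. For some $\delta_1>0$, any two inputs are equal or satisfy $\min_\pm\|x_i\pm x_j\|\ge\delta_1$. Labelled observations with the same input have orthogonal directions. Value labels have $\mu_j^l=0$ for $l\le L$. The matrix $\Lambda=\operatorname{diag}(\sum_l\mu_j^l)_{j\le n}$ is invertible.*

Let $\varphi(\rho)=\frac1\pi\big(\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)\big)$ be the arc-cosine kernel [4]. Let $\Phi_l$ be its $l$-fold iterate, with $\Phi_0(\rho)=\rho$.

**Definition 1.** *The symmetric $N\times N$ matrix $\Sigma^l$ has entries $\Sigma^l_{ij}=v_i^Tv_j$ if $x_i=x_j$. Otherwise, with $\rho=x_i^Tx_j$,*
$$\Sigma^l_{ij}=\begin{cases}\Phi_l(\rho)& i,j\text{ values},\\ \Phi_l'(\rho)\,x_i^Tv_j& i\text{ a value},\ j\text{ a derivative},\\ \Phi_l'(\rho)\,v_i^Tv_j+\Phi_l''(\rho)(v_i^Tx_j)(x_i^Tv_j)& i,j\text{ derivatives}.\end{cases}$$
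*Put $\Sigma=\Sigma^L$. Let $\Sigma_*$ consist of its first $n$ columns, let $K$ be its upper left $n\times n$ block, and let $\lambda_*=\lambda_{\min}(\Lambda^{1/2}K\Lambda^{1/2})$.*

At initialization $p$ converges in law to $\mathcal N(0,\Sigma)$, the NNGP prior.

**Proposition 1.** *Under Assumption 1, $\lambda_*>0$.*

Throughout, the data, the depth and the rates are fixed while $m\to\infty$.

**Theorem 1.** *Let Assumption 1 hold, let $0\le\eta\le1/\operatorname{tr}\Lambda$, and let $T_m\le m^{o(1)}$. Define $\bar p$ by*
$$\dot{\bar p}(t)=\Sigma_*\Lambda\big(y-\bar p_{[n]}([t])\big),\qquad \bar p(0)=p(\theta(0)).$$
*For every $A>0$ and all large $m$, with probability at least $1-m^{-A}$, every trajectory satisfies for all $t\le T_m$*
$$\|p(\theta(t))-\bar p(t)\|\le m^{-1/9},\qquad \|\Lambda^{1/2}e(t)\|\le \exp(-\lambda_*t)\,\|\Lambda^{1/2}e(0)\|+m^{-1/9}.$$
*If moreover $T_m\to\infty$, then*
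$$p(\theta(T_m))\ \Longrightarrow\ \mathcal N\big(\Sigma_*K^{-1}y,\ \Sigma-\Sigma_*K^{-1}\Sigma_*^T\big),$$
*which is the prior conditioned on the labels.*

Our second result concerns the weights. The *projected flow* is obtained from (1) by replacing $u=u_j^{l-1}$, in the middle layers $2\le l\le L$ only, with
$$\hat u=\|z\|^2u-(u^Tz)z,\qquad z=z_j^{l-1}.$$
We will see that $\hat u-u\to0$ and that Theorem 1 holds for this flow too. It is identical to (1) when $L=1$, and at any depth when the middle layers are not trained. Among its solutions we take the one obtained as a limit of mollified equations, as specified in Section 4.

**Theorem 2.** *Let Assumption 1 hold, let $\eta=0$, fix $t>0$, and put*
$$y_t=\big(I+\exp(-tK\Lambda)\big)^{-1}y,\qquad \Gamma_t=\big(\exp(2tK\Lambda)-I\big)^{-1}K .$$
*Let $\mathsf P_{m,t}$ be the exact posterior of the width-$m$ network given the observation $y_t=p_{[n]}(\theta)+\mathcal N(0,\Gamma_t)$, with the initialization as prior. Then the projected flow satisfies*
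$$\big\|\operatorname{Law}(\theta(t))-\mathsf P_{m,t}\big\|_{TV}\to0\qquad\text{as }m\to\infty .$$

As $t$ grows, $y_t\to y$ and $\Gamma_t\to0$ exponentially fast. Training thus moves through a family of Bayesian posteriors with shrinking observation noise.

### 2.1 Consequences for the two-layer network

Up to a factor $\sqrt2$, the network of [5] is the case $L=1$, $\mu_j^2=0$, with uniform random signs in $W^2$. Both theorems hold for this initialization as well, and we indicate the changes in the proofs. Training that network on the derivative part of its loss, with directions orthogonal to the inputs, therefore samples the posterior in total variation.

A neuron with bias, $\sigma(\alpha w^Tx+\sqrt{1-\alpha^2}\,b)$ with $0<\alpha<1$, is a neuron without bias at the input $(\alpha x,\sqrt{1-\alpha^2})$. If $v\perp x$, then $(v,0)$ is orthogonal to this input. Both theorems again apply, and antipodal inputs are now allowed.

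The residual equation in [5] is derived with the gates held fixed, so its matrix $H^\infty$ omits the jumps. These are of leading order. For example, take orthonormal $x_1,x_2,x_3$ and $v_i=(x_{i+1}-x_{i-1})/\sqrt2$, with indices modulo 3. The vector $(1,1,1)$ is an eigenvector of the derivative block of $H^\infty$ with eigenvalue $\frac14$. By Theorem 1, under training on these three derivatives it decays, in the same normalization, at rate $\frac14-\frac1{2\pi}$.

### 2.2 Discussion

The following heuristic explains the result. Let $F_j=\beta_j^1v_j^T$ be the first-layer update for a derivative label. Since $v_j\perp x_j$, it does not move the preactivations of its own input. It is therefore divergence free, even across its discontinuities. Homogeneity gives $\langle\theta,F_j\rangle=p_j$. Gaussian integration by parts then yields $\mathbb E\langle F_j,\nabla O\rangle=\mathbb E[O\,p_j]$ for any observable $O$, with jumps included in $\nabla O$. So the response to a label is the prior covariance with that label.

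The restriction on value labels cannot be dropped, because values backpropagated through hidden layers give tangent kernel regression [15]. We make no claim about the flow in which both kinds of residual reach the hidden layers. Our results also do not address $t\to\infty$ at fixed width. Whether Theorem 2 holds without the projection when middle layers are trained remains open.

## 3 Proof of Theorem 1

About $\sqrt m$ gates switch during training, and each changes a derivative by about $m^{-1/2}$. Their total effect must therefore be computed. We locate the switching neurons with bounds on sparse submatrices, in the spirit of [1], and then add up their jumps.

Write $X\prec Y$, or $X=O(Y)$, if $\mathbb P(\|X\|>m^\epsilon Y)\le m^{-A}$ for all $\epsilon,A>0$ and all large $m$. Suprema over neurons, times and trajectories are taken inside the probability. Norms are Euclidean for vectors, including $\theta$, and operator norms for matrices. Set
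$$w=m^{1/100},\qquad k=\lceil w\sqrt m\rceil,\qquad \kappa^2=w/\sqrt m,\qquad \tau=m^{-1/8},\qquad R=(1+T_m)\log^2m .$$
Then $s\sqrt k\asymp\kappa$ and $R\prec1$.

Let $\|\cdot\|_*$ be the largest norm of a subvector, or submatrix, with at most $k$ rows and columns. We write $O_*$ for bounds in this norm. A vector $\omega$ is *sparse* if its support has size $\prec k$. In that case $\|M\omega\|_*\prec\|M\|_*\|\omega\|$.

We may assume that each input carries a held-out value observation, so that every $z_j^l$ is one of the $u_i^l$. Symbols without a time argument refer to initialization. A tilde marks a perturbed quantity, and $\Delta$ marks its change. For $a<l$ define
$$P_j^{l,a}=(sW^lD_j^{l-1})\cdots(sW^{a+1}D_j^a),\qquad P_j^{a,a}=I,\qquad Q_j^{l,a}=P_j^{l,a+1}sW^{a+1}.$$
In particular $P_j^{L+1,a}=(\beta_j^a)^T$ and $Q_j^{L+1,a}=s(b_j^a)^T$. Induction over the layers gives the exact identities
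$$\Delta h_i^l=\sum_{a\le l}P_i^{l,a}\Delta W^a\tilde z_i^{a-1}+\sum_{a<l}Q_i^{l,a}\Delta D_i^a\tilde h_i^a, \tag{2}$$
$$\Delta q_i^l=\sum_{a\le l}P_i^{l,a}\Delta W^a\tilde u_i^{a-1}+\sum_{a<l}Q_i^{l,a}\Delta D_i^a\tilde q_i^a. \tag{3}$$

With $\rho_{ij}=x_i^Tx_j$, let $\gamma_{ij}^l=\prod_{a=l}^L\varphi'(\Phi_{a-1}(\rho_{ij}))>0$. If $i,j$ are derivatives at different inputs, put
$$J_{ij}^l=\gamma_{ij}^{l+1}\,\varphi''(\Phi_{l-1}(\rho_{ij}))\,\Phi_{l-1}'(\rho_{ij})^2\,(v_i^Tx_j)(x_i^Tv_j),$$
and otherwise put $J_{ij}^l=0$. When $j$ is a derivative, the chain rule gives $\gamma_{ij}^{l+1}\Sigma_{ij}^l=\gamma_{ij}^l\Sigma_{ij}^{l-1}+J_{ij}^l$. Summing over $l$, we obtain
$$\gamma_{ij}^a\Sigma_{ij}^{a-1}+\sum_{l=a}^LJ_{ij}^l=\Sigma_{ij}\qquad\text{whenever }\mu_j^a>0. \tag{4}$$
The first term will be the Gram matrix of the updates of layer $a$. The term $J^l$ will be the contribution of the switches that these updates cause in layer $l$.

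### 3.1 Analysis near initialization

Let $B_j^l=\{r:|h_{j,r}^l|\le\kappa^2\}$ be the set of neurons that are close to switching. The next two lemmas involve only the initialization and are proved in Appendix A.

**Lemma 1.**

*(a) $\|sW^l\|\prec1$ for all $l$. For $l\le L$, the entries of $h_j^l,q_j^l,b_j^l$ are $O(1)$, and $(u_i^l)^Tu_j^l=\Sigma_{ij}^l+O(m^{-1/2})$.*

*(b) $|B_j^l|\prec k$, and $|B_i^l\cap B_j^l|\prec w^2$ if $x_i\ne x_j$.*

*(c) $\|Q_j^{l,a}\|_*\prec\kappa$, and*
$$P_i^{l,a}(P_j^{l',a})^T=\mathbb I\{l=l'\}\,(\gamma_{ij}^a/\gamma_{ij}^l)\,I+O_*(\kappa).$$
*For $l=l'$ the diagonal entries are $\gamma_{ij}^a/\gamma_{ij}^l+O(m^{-1/2})$. For $l\le L$ the entries of $P_i^{l,a}\beta_j^a$ are $O(m^{-1/2})$.*

For $c\in\mathbb R^n$ and $l\le L$, define the predicted displacement of the preactivations,
$$\xi_i^l(c)=\sum_{j\le n:\,x_j\ne x_i}c_j\sum_{a\le l}\mu_j^a\,\Phi_{a-1}'(\rho_{ij})\,(x_i^Tv_j)\,P_i^{l,a}\beta_j^a .$$
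Its entries are $O(m^{-1/2})$ when $\|c\|\le R$. Let $\chi$ equal $0$ below $-\tau$, equal $1$ above $\tau$, and be linear in between.

**Lemma 2.** *Fix $i$ and $l\le L$, and put $\bar h=\sqrt m\,h_i^l$ and $X=\sqrt m\,\xi_i^l(c)$. Uniformly over $\|c\|\le R$,*
$$s\sum_r\big[\chi(\bar h_r+X_r)-\mathbb I\{\bar h_r>0\}\big]\,b_{i,r}^l\,q_{i,r}^l=\sum_{j\le n}c_j\Big(\sum_{a\le l}\mu_j^a\Big)J_{ij}^l+O(w\tau), \tag{5}$$
$$\#\{r:|\bar h_r+X_r|\le\tau\}\prec w\tau\sqrt m. \tag{6}$$

Call $\tilde\theta$ *good* if $\|\Delta\theta\|\le w$ and each $\Delta h_j^l$, $l\le L$, has at most $w$ entries of modulus at least $\kappa^2$. At a good point at most $w$ gates outside $B_j^l$ have changed, however ties are resolved.

**Lemma 3.** *Uniformly over good points, $\|\Delta z_j^l\|\prec\kappa^2$, $\|\Delta u_j^l\|\prec\kappa$, and*
$$\Delta\beta_j^a=\sum_{l=a}^L(P_j^{l,a})^T\omega_j^l+O(\kappa^2), \tag{7}$$
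*where $\omega_j^l$ is supported on $B_j^l$ and has entries $O(m^{-1/2})$. In particular $\|\Delta\beta_j^a\|\prec\kappa$.*

*Proof.* We have $s\|\Delta W^l\|\prec\kappa^2$. The bound on $\Delta z$ follows because $\sigma$ is Lipschitz. Next,
$$\Delta u^l=s\Delta D^lq^l+s\tilde D^l\big(W^l\Delta u^{l-1}+\Delta W^l\tilde u^{l-1}\big).$$
The first term is sparse with entries $O(s)$, so it is $O(\kappa)$. Induction on $l$ bounds the rest.

We prove (7) by downward induction from $\Delta\beta^{L+1}=0$. Let $\omega^l$ be the restriction of $s\Delta D^lb^l$ to $B^l$, so that $\|\omega^l\|\prec\kappa$. By the induction hypothesis,
$$\zeta:=s(W^{a+1})^T\Delta\beta^{a+1}=\sum_{l>a}(Q^{l,a})^T\omega^l+O(\kappa^2).$$
Hence $\|\zeta\|_*\prec\kappa^2$ by Lemma 1(c). Now
$$\Delta\beta^a=D^a\zeta+s\Delta D^ab^a+\Delta D^a\zeta+s\tilde D^a(\Delta W^{a+1})^T\tilde\beta^{a+1}.$$
The first term gives the summands $l>a$ of (7). The second is $\omega^a+O(s\sqrt w)$. The last two are $O(\kappa^2)$. ∎

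Along a trajectory put
$$c(t)=\int_0^te([t'])\,dt',\qquad \ell(t)=\int_0^t\|e([t'])\|\,dt'.$$
When the velocity is a convex combination over gate choices, all time integrals include the same average. Our bounds hold for each choice, and hence for the average.

**Lemma 4.** *As long as $\ell(t)\le R$, the point $\theta(t)$ is good, $\|\Delta\theta\|\prec1$, and for $l\le L$*
$$\Delta h_i^l=\xi_i^l(c(t))+\zeta_i^l+O_*(\kappa^2), \tag{8}$$
*where $\zeta_i^l$ is supported on $\bigcup_{j:\,x_j\ne x_i}B_j^l$ and has entries $O(m^{-1/2})$.*

*Proof.* Suppose first that $\theta(t')$ is good for all $t'<t$. By Lemma 3, $u_j^{a-1}(t')=u_j^{a-1}+O(\kappa)$. The same holds for $\hat u_j^{a-1}(t')$, because for a derivative $\|z\|^2-1$ and $u^Tz$ are $O(\kappa)$. This is the only property of these vectors that we use, so the proof covers both flows.

Integrating (1) gives $\|\Delta\theta\|\prec R\prec1$, and so $\|\Delta z_i^a\|\prec m^{-1/2}$ at time $t$. For $a\le L$ it also gives
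$$\Delta W^a\tilde z_i^{a-1}=\sum_j\mu_j^a\int_0^te_j([t'])\,\beta_j^a([t'])\,\big(\Phi_{a-1}'(\rho_{ij})\,x_i^Tv_j+O(\kappa)\big)\,dt'.$$
Only derivatives $j$ occur here, and $x_i^Tv_j=0$ when $x_j=x_i$. By (7) and Lemma 1(c),
$$P_i^{l,a}\beta_j^a(t')=P_i^{l,a}\beta_j^a+(\gamma_{ij}^a/\gamma_{ij}^l)\,\omega_j^l(t')+O_*(\kappa^2),$$
and this vector is $O_*(\kappa)$. Thus the first sum in (2) has the form (8), with $\zeta_i^l$ coming from the $\omega_j^l$.

For the second sum we use induction on $l$. If (8) holds at layer $a$, then $\|\Delta h_i^a\|_*\prec\kappa$. Moreover only $O(1)$ entries of $\Delta h_i^a$ reach modulus $\kappa^2/2$, since the entries of $\xi$ and $\zeta$ are $O(\kappa^2/w)$. Hence $\Delta D_i^a\tilde h_i^a$ is sparse. Its entries are bounded in modulus by those of $\Delta h_i^a$, so its norm is $O(\kappa)$. Multiplication by $Q_i^{l,a}$ makes it $O_*(\kappa^2)$. This proves (8) at time $t$.

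These conclusions are stronger than goodness. On one event of the required probability, $\|\Delta\theta\|\le w/2$ and at most $w$ entries of each $\Delta h_i^l$ reach $\kappa^2/2$. Preactivations are continuous in $\theta$, so a neighborhood of $\theta(t)$ is good. The infimum of the times at which goodness fails therefore cannot satisfy $\ell(t)\le R$. ∎

### 3.2 Proof of convergence to the posterior

We claim that, as long as $\ell(t)\le R$,
$$p(\theta(t))-p(\theta(0))=\Sigma_*\Lambda\,c(t)+O(w\tau). \tag{9}$$
Identity (3) with $l=L+1$ reads
$$\Delta p_i=\sum_{a\le L+1}(\beta_i^a)^T\Delta W^a\tilde u_i^{a-1}+\sum_{l\le L}s\,(b_i^l)^T\Delta D_i^l\,\tilde q_i^l .$$
By Lemma 1(c) with $l=l'=L+1$, we have $(\beta_i^a)^T\beta_j^a=\gamma_{ij}^a+O(m^{-1/2})$. Together with Lemmas 1(a) and 3, this shows that the first sum is
$$\sum_{j,a}c_j\,\mu_j^a\,\gamma_{ij}^a\,\Sigma_{ij}^{a-1}+O(\kappa).$$

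For the second sum, (3) and induction on $l$ give $\|\Delta q_i^l\|_*\prec1+\kappa\sqrt k\prec w$. Replacing $\tilde q_i^l$ by $q_i^l$ thus costs $O(s\sqrt k\,w)=O(w\kappa)$. By (8), the gate of neuron $r$ at time $t$ equals $\chi(\bar h_r+X_r)$ except in the following cases.

- The neuron lies outside $B_i^l$ and has switched. There are at most $w$ such neurons.
- It lies in $B_i^l\cap B_j^l$ for some $x_j\ne x_i$. There are $O(w^2)$ of these.
- The $O_*(\kappa^2)$ term exceeds $\tau/\sqrt m$ in modulus at $r$. There are $O(w^2/\tau^2)$ of these.
- It satisfies $|\bar h_r+X_r|\le\tau$. By (6) there are $O(w\tau\sqrt m)$ of these.

Each exception contributes $O(s)$, for a total of $O(w\tau)$. Applying (5), we get
$$\Delta p_i=\sum_{j,a}c_j\,\mu_j^a\Big(\gamma_{ij}^a\Sigma_{ij}^{a-1}+\sum_{l=a}^LJ_{ij}^l\Big)+O(w\tau),$$
and (4) gives (9).

Let $\bar c$ solve $\dot{\bar c}=e(0)-K\Lambda\bar c([t])$ with $\bar c(0)=0$, so that $\bar p=p(\theta(0))+\Sigma_*\Lambda\bar c$. Put $S=\Lambda^{1/2}K\Lambda^{1/2}$. Since $K_{jj}=1$, we have $\eta\|S\|\le\eta\operatorname{tr}\Lambda\le1$. By (9), the difference $U=\Lambda^{1/2}(c-\bar c)$ satisfies
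$$\dot U=-SU([t])+O(w\tau).$$
The homogeneous equation is nonexpansive, so $\|U(t)\|\prec w\tau$ for $t\le T_m$. Hence $\|p-\bar p\|\prec w\tau$, and $w\tau=m^{-0.115}$ is polynomially smaller than $m^{-1/9}$.

Diagonalizing $S$ gives
$$\|\Lambda^{1/2}(y-\bar p_{[n]}(t))\|\le\exp(-\lambda_*t)\,\|\Lambda^{1/2}e(0)\|.$$
Both bounds of the theorem therefore hold while $t\le T_m$ and $\ell(t)\le R$.

Given the hidden layers, $p(\theta(0))$ is centered Gaussian with covariance $((u_i^L)^Tu_j^L)_{ij}$. By Lemma 1(a) it converges in law to $\mathcal N(0,\Sigma)$, and its norm is at most $\log m$ with the required probability. The bounds just proved then give $\ell(t)\le CT_m\log m<R$ for a constant $C$. So $\ell$ does not reach $R$ by time $T_m$.

Finally, if $T_m\to\infty$, then $p(\theta(T_m))$ differs by $o(1)$ in probability from
$$p(\theta(0))+\Sigma_*K^{-1}\big(y-p_{[n]}(\theta(0))\big).$$
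This affine map sends $\mathcal N(0,\Sigma)$ to the stated Gaussian law. ∎

## 4 Proof of Theorem 2

Let $F$ be the vector field of the projected flow, with $\sigma'(0)=0$. Write $\hat u=u$ in the first and last layers.

**The divergence has no singular part.** The summand of $F$ with index $j$ depends only on the gates at $x_j$. Freeze these gates at a pattern $D$. The summand becomes a polynomial field $F_{j,D}$, and the $h_j^l$ become polynomials. The set $\mathcal C_D$ on which the true pattern is $D$ is defined by the signs of these polynomials.

Along $F_{j,D}$ we have $\dot W^lz_j^{l-1}=0$ for all $l\le L$. Indeed, $\hat u_j^{l-1}\perp z_j^{l-1}$ for a derivative, and $\mu_j^l=0$ for a value. By induction $\dot h_j^l=0$ for $l\le L$. So the local flow of $F_{j,D}$ preserves $\mathcal C_D$, and in the sense of distributions
$$\operatorname{div}(\mathbb I_{\mathcal C_D}F_{j,D})=\mathbb I_{\mathcal C_D}\operatorname{div}F_{j,D}.$$
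With frozen gates, $\beta_j^l$ and $\hat u_j^{l-1}$ do not depend on $W^l$. The distributional divergence is therefore the locally bounded function
$$\operatorname{div}F=-\sum_{j,l}\mu_j^l\,\|\beta_j^l\|^2\,(\hat u_j^{l-1})^Tu_j^{l-1}. \tag{10}$$
Also, $F$ has locally bounded variation, because semialgebraic sets have locally finite perimeter.

**A change of variables.** Multiply $F$ by a smooth compactly supported cutoff equal to $1$ on $\|\theta\|\le m^2$. By Section 3, with probability tending to one the cutoff has no effect up to time $t$. We use the following theorem of Ambrosio [2, Section 6].

*A bounded, compactly supported field of bounded variation with bounded divergence has an almost everywhere unique flow whose paths solve the equation for almost every initial point and which sends Lebesgue measure to measures of bounded density. The flows of the mollified fields converge to it locally in measure, uniformly on bounded time intervals.*

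This flow is the solution meant in Theorem 2. For the mollified fields, and continuous compactly supported $\psi$, Liouville's formula states
$$\int\psi(\theta(t))\exp\Big(\int_0^t\operatorname{div}F(\theta(t'))\,dt'\Big)\,d\theta(0)=\int\psi .$$
The mollified divergences converge boundedly and in $L^1$, and the transported densities are uniformly bounded. So the formula passes to the limit, and then extends to all integrable Borel functions. Multiplying $\psi$ by the Gaussian density gives an identity of the type used by Jarzynski [13]. For bounded Borel $\psi$,
$$\mathbb E\big[\psi(\theta(t))\exp(-Z)\big]=\mathbb E\,\psi(\theta(0)),\qquad Z=\int_0^t\big(\langle\theta,F\rangle-\operatorname{div}F\big)(\theta(t'))\,dt'. \tag{11}$$
For the network with fixed signs, apply this argument conditionally on $W^2$.

**Evaluation of $Z$.** By (10) and Lemmas 1, 3 and 4, $\operatorname{div}F=-\operatorname{tr}\Lambda+O(\kappa)$ along the trajectory. At every $\theta$,
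$$(\beta_j^l)^TW^lu_j^{l-1}=p_j,\qquad (\beta_j^l)^TW^lz_j^{l-1}=f(x_j).$$
Hence $\langle\theta,F\rangle=e^T\Lambda p_{[n]}+O(\kappa)$ along the trajectory. Put $\pi_t=\bar p_{[n]}(t)$, so that $\Lambda(y-\pi_t)=K^{-1}\dot\pi_t$. Theorem 1 then gives
$$Z=\tfrac12\pi_t^TK^{-1}\pi_t-\tfrac12\pi_0^TK^{-1}\pi_0+t\operatorname{tr}\Lambda+O(m^{-1/9}). \tag{12}$$

With $E=\exp(-tK\Lambda)$ we have $\pi_t=(I-E)y+E\pi_0$, $\det E=\exp(-t\operatorname{tr}\Lambda)$ and $EKE^T=E^2K$. Let $G$ be the ratio of the density of $\mathcal N((I-E)y,E^2K)$ to that of $\mathcal N(0,K)$. The main term of (12) is exactly $\log G(\pi_t)$. Completing the square shows that
$$G(x)\propto\exp\big(-\tfrac12(x-y_t)^T\Gamma_t^{-1}(x-y_t)\big).$$
The matrix $\Gamma_t^{-1}=K^{-1/2}\big(\exp(2tK^{1/2}\Lambda K^{1/2})-I\big)K^{-1/2}$ is positive definite, so $G$ is bounded and continuous.

**Conclusion.** Let $Y=G(p_{[n]}(\theta(t)))\exp(-Z)\ge0$. By (12) and Theorem 1, $Y\to1$ in probability. By (11) and the convergence of the prior,
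$$\mathbb EY=\mathbb E\,G(p_{[n]}(\theta(0)))\to1.$$
Scheffé's lemma gives $\mathbb E|Y-1|\to0$. Applying (11) once more, for every $|\psi|\le1$,
$$\Big|\mathbb E\,\psi(\theta(t))-\mathbb E\big[\psi(\theta(0))\,G(p_{[n]}(\theta(0)))\big]\Big|\le\mathbb E|1-Y| .$$
The second expectation equals $\mathbb EY\cdot\int\psi\,d\mathsf P_{m,t}$, which proves the theorem. ∎

## References

1. Allen-Zhu, Z., Li, Y., Song, Z.: A convergence theory for deep learning via over-parameterization. ICML (2019)
2. Ambrosio, L.: Transport equation and Cauchy problem for BV vector fields. Invent. Math. 158 (2004)
3. Bayati, M., Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory 57 (2011)
4. Cho, Y., Saul, L.: Kernel methods for deep learning. NeurIPS (2009)
5. Cocola, J., Hand, P.: Global convergence of Sobolev training for overparameterized neural networks. arXiv:2006.07928
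6. Czarnecki, W.M., Osindero, S., Jaderberg, M., Swirszcz, G., Pascanu, R.: Sobolev training for neural networks. NeurIPS (2017)
7. Eamaz, A.: Threshold kernels: how discrete jumps govern dense low-bit training. arXiv:2612.38260
8. Eilers, L., Memmesheimer, R.-M., Goedeke, S.: A generalized neural tangent kernel for surrogate gradient learning. arXiv:2405.15539
9. Etmann, C.: A closer look at double backpropagation. arXiv:1906.06637
10. He, B., Lakshminarayanan, B., Teh, Y.W.: Bayesian deep ensembles via the neural tangent kernel. arXiv:2007.05864
11. Hron, J., Novak, R., Pennington, J., Sohl-Dickstein, J.: Wide Bayesian neural networks have a simple weight posterior: theory and accelerated sampling. ICML (2022)
12. Jacot, A., Gabriel, F., Hongler, C.: Neural tangent kernel: convergence and generalization in neural networks. NeurIPS (2018)
13. Jarzynski, C.: Nonequilibrium equality for free energy differences. Phys. Rev. Lett. 78 (1997)
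14. Kim, T., Yang, H.: An infinite-width analysis on the Jacobian-regularised training of a neural network. arXiv:2312.03386
15. Lee, J., et al.: Wide neural networks of any depth evolve as linear models under gradient descent. arXiv:1902.06720
16. Matthews, A., Hron, J., Turner, R., Ghahramani, Z.: Sample-then-optimize posterior sampling for Bayesian linear models. NeurIPS Workshop on Advances in Approximate Bayesian Inference (2017)
17. Naveh, G., Ben-David, O., Sompolinsky, H., Ringel, Z.: Predicting the outputs of finite deep neural networks trained with noisy gradients. arXiv:2004.01190
18. Oymak, S., Soltanolkotabi, M.: Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. IEEE J. Sel. Areas Inf. Theory 1 (2020)
19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

## A Supplementary proofs for Section 3.1

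We use Bernstein's inequality, Gaussian concentration for Lipschitz functions, and the Hanson–Wright inequality [19]. The last states that for a standard Gaussian $g\in\mathbb R^m$, with probability at least $1-2\exp(-x)$,
$$|g^TMg-\operatorname{tr}M|\le C\|M\|(\sqrt{mx}+x).$$
We also use $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for positive semidefinite matrices. By this bound, centered Gaussian vectors of fixed dimension whose covariances differ by $O(m^{-1/2})$ can be coupled so that their difference is Gaussian of size $O(m^{-1/4})$.

*Proof (Lemma 1).* (a) The bound on $\|sW^l\|$ is standard. Given the lower layers, the vectors $(h_{j,r}^l,q_{j,r}^l)_j$ are i.i.d. in $r$ and Gaussian, with covariances given by inner products of the $u_j^{l-1}$. By Bernstein's inequality, $(u_i^l)^Tu_j^l$ is within $O(m^{-1/2})$ of its conditional mean
$$2\,\mathbb E[\mathbb I\{h_i>0,h_j>0\}q_iq_j].$$
If $x_i=x_j$, this equals $\mathbb E[q_iq_j]$ by symmetry.

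Otherwise the limiting correlation $\rho=\Phi_{l-1}(\rho_{ij})$ of $(h_i,h_j)$ lies in $(-1,1)$. Regressing $q_i,q_j$ on $(h_i,h_j)$ shows that the mean is a smooth function of the covariances near their limit. At the limit, $q_j$ is independent of $h_j$ for a derivative $j$. The mean is then $\varphi(\rho)$ for two values. By Gaussian integration by parts, it is $\varphi'(\rho)\mathbb E[h_iq_j]$ for a value and a derivative, and
$$\varphi'(\rho)\,\mathbb E[q_iq_j]+\varphi''(\rho)\,\mathbb E[q_ih_j]\,\mathbb E[h_iq_j]$$
for two derivatives. In each case this is $\Sigma_{ij}^l$, which completes the induction on $l$.

The entries of $h$ and $q$ are $O(1)$ by Gaussian tail bounds. The same is true of $b_j^l$, since
$$b_j^l=M(W^{L+1})^T\quad\text{with }\|M\|\prec1\text{ and }M\text{ independent of }W^{L+1}. \tag{13}$$

(b) Given the lower layers, neurons independently belong to $B_j^l$ with probability $O(\kappa^2)$, and to $B_i^l\cap B_j^l$ with probability $O(\kappa^4)$. Bernstein's inequality gives the claim.

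(c) If $l>l'$, the product has the form $sW^lM$, where $M$ depends only on lower layers and $\|M\|\prec1$. The matrix $Q_j^{l,a}$ has the same form. For fixed unit vectors, the bilinear form of $sW^lM$ is conditionally Gaussian with standard deviation $O(s)$. The unit vectors with at most $k$ nonzero entries admit $\frac14$-nets, one for each support, of total size $\exp(Ck\log m)$. A union bound gives $\|sW^lM\|_*\prec\kappa$. The case $l<l'$ follows by transposition.

The case $l=l'=a$ is trivial. If $l=l'>a$, the product is $s^2W^lM(W^l)^T$ with
$$M=D_i^{l-1}P_i^{l-1,a}(P_j^{l-1,a})^TD_j^{l-1}.$$
The Hanson–Wright inequality on the same nets shows that the product is $s^2(\operatorname{tr}M)I+O_*(\kappa)$. Applied to single rows, it shows that the diagonal entries are $s^2\operatorname{tr}M+O(m^{-1/2})$. As in (a),
$$s^2\operatorname{tr}(D_i^{l-1}D_j^{l-1})=\varphi'(\Phi_{l-2}(\rho_{ij}))+O(m^{-1/2}).$$
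Induction on the diagonal entries now gives $s^2\operatorname{tr}M=\gamma_{ij}^a/\gamma_{ij}^l+O(m^{-1/2})$. The last claim follows from (13). ∎

*Proof (Lemma 2).* The sum in (5) is Lipschitz in $c$ with a constant polynomial in $m$. By a net argument it suffices to treat a fixed $c$. We may restrict the sum to $r\in B_i^l$, that is $|\bar h_r|\le w$, because the other terms vanish. We drop the superscript $l$ and write $q_r=q_{i,r}^l$.

Since $\beta_j^a=(P_j^{l,a})^T\beta_j^l$, we have
$$X=\sqrt2\sum_{j\le n:\,x_j\ne x_i}c_jA_jD_jb_j,\qquad A_j=(x_i^Tv_j)\sum_{a\le l}\mu_j^a\,\Phi_{a-1}'(\rho_{ij})\,P_i^{l,a}(P_j^{l,a})^T.$$
Here $\|A_j\|\prec1$, and $A_j$ depends only on $W^1,\dots,W^l$. By Lemma 1(c) and the identity $\Phi_{a-1}'(\rho_{ij})\gamma_{ij}^a=\Phi_L'(\rho_{ij})$, its diagonal entries are $\alpha_j+O(m^{-1/2})$, where
$$\alpha_j=(x_i^Tv_j)\,\Phi_{l-1}'(\rho_{ij})\sum_{a\le l}\mu_j^a .$$

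**Step 1: Gaussian backward vectors.** We use Gaussian conditioning, as in [3]. Suppose $l<L$. Let $\Pi$ be the orthogonal projection onto the span of the $z_j^l$, and let $W'$ be an independent copy of $W^{l+1}$. Let $\mathcal F$ be generated by $W^{l+1}\Pi$ and all the other layers. Then
$$\hat W=W^{l+1}(I-\Pi)+W'\Pi$$
is a standard Gaussian matrix independent of $\mathcal F$, while $\beta_j^{l+1}$ is $\mathcal F$-measurable.

Put $g_j=\hat W^T\beta_j^{l+1}$. Then
$$b_j-g_j=\Pi b_j-\Pi W'^T\beta_j^{l+1}=O(1),$$
by (13) and because $\Pi$ has rank at most $N$. If $l=L$, take $\hat W=W^{L+1}$ and $g_j=b_j$, and let the hidden layers generate $\mathcal F$. In both cases, given $\mathcal F$, the vectors $(g_{j,r})_j$ are i.i.d. centered Gaussian with covariance
$$C_{jj'}=(\beta_j^{l+1})^T\beta_{j'}^{l+1}=\gamma_{jj'}^{l+1}+O(m^{-1/2}).$$

Replace every $b_j$ by $g_j$, including inside $X$. By Cauchy–Schwarz this changes the left side of (5) by $O(s\sqrt k/\tau)=O(w\tau)$.

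**Step 2: concentration.** Given $\mathcal F$, the pair $(X,g_i)$ is the image of the entries of $\hat W$ under a linear map of norm $O(1)$. Clip the factors $g_{i,r}$ at $\pm\log m$, which has a negligible effect on the sum and on its conditional mean. The left side of (5) is then $O(s\sqrt k/\tau)$-Lipschitz in $\hat W$. It is therefore within $O(w\tau)$ of its conditional mean.

**Step 3: the conditional law of one term.** Let $\varepsilon(r)=(D_{j,rr})_{j:\,x_j\ne x_i}$ be the gate pattern of neuron $r$ at the other inputs. We claim that, up to $O(m^{-1/2})$, the conditional covariance of $(X_r,g_{i,r})$ is that of $(X_\varepsilon,\mathsf g_i)$ with $\varepsilon=\varepsilon(r)$, where
$$X_\varepsilon=\sqrt2\sum_jc_j\alpha_j\varepsilon_j\mathsf g_j+\sqrt V\,\mathsf g_0 .$$
Here $(\mathsf g_j)\sim\mathcal N(0,C)$, $\mathsf g_0$ is an independent standard Gaussian, and $0\le V\prec1$ does not depend on $r$.

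The diagonal entries of the $A_j$ give the first term. The off-diagonal entries affect only the variance of $X_r$, and they vanish if $l=1$. For $l>1$ they are $s^2W_r^TM_jW_{r'}$, where $W_r$ denotes a row of $W^l$, the matrix $M_j$ depends on lower layers, and $\|M_j\|\prec1$. They add to the variance the quantity
$$2\sum_{j,j'}c_jc_{j'}C_{jj'}\;s^2\,W_r^TM_j\Big(s^2\sum_{r'\ne r}D_{j,r'r'}D_{j',r'r'}W_{r'}W_{r'}^T\Big)M_{j'}^TW_r .$$
For each pair $j,j'$, the matrix between $W_r^T$ and $W_r$ is independent of $W_r$ and has norm $O(1)$. By Hanson–Wright, replacing the quadratic form by the trace costs $O(m^{-1/2})$. Restoring the term $r'=r$ in the trace costs $O(1/m)$. The resulting number $V$ does not depend on $r$, and it is nonnegative because $C\succeq0$. This proves the claim.

Define
$$\Psi_\varepsilon(x)=\mathbb E\big[(\chi(x+X_\varepsilon)-\mathbb I\{x>0\})\,\mathsf g_i\mid\mathcal F\big].$$
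The coupling above changes the conditional mean of each term by $O(m^{-1/4}/\tau)=O(\tau)$. Hence the conditional mean of the left side of (5) is
$$s\sum_{r\in B_i^l}q_r\,\Psi_{\varepsilon(r)}(\bar h_r)+O(w\tau). \tag{14}$$
The function $\Psi_\varepsilon$ has supremum and total variation $O(1)$, and its integral outside $[-w,w]$ is negligible. Since $\int(\chi(x+x')-\mathbb I\{x>0\})\,dx=x'$, we have
$$\int\Psi_\varepsilon=\mathbb E[X_\varepsilon\mathsf g_i\mid\mathcal F]=\sqrt2\sum_jc_j\alpha_j\varepsilon_jC_{ij}.$$

**Step 4: summing over neurons.** Let $(\mathsf q,(\mathsf h_j)_j)$ be centered Gaussian with the limiting covariance of $(q_{i,r}^l,(h_{j,r}^l)_j)$. Put
$$\nu_\varepsilon=(2\pi)^{-1/2}\,\mathbb E\big[\mathsf q\,\mathbb I\{\mathsf h\text{ has pattern }\varepsilon\}\mid\mathsf h_i=0\big].$$
We claim that, simultaneously for all intervals $I\subset[-w,w]$,
$$m^{-1/2}\sum_rq_r\,\mathbb I\{\varepsilon(r)=\varepsilon,\ \bar h_r\in I\}=\nu_\varepsilon|I|+O(wm^{-1/4}). \tag{15}$$

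Condition on the layers below $l$, so that the summands are i.i.d. Bernstein's inequality bounds the fluctuation by $O(\kappa)$ for endpoints on a grid of mesh $1/m$. Each grid cell contains $O(1)$ of the $\bar h_r$, which handles the other endpoints.

For the mean, condition further on $h_{i,r}=x$ with $|x|\le\kappa^2$. The other coordinates are then Gaussian with mean $O(\kappa^2)$ and covariance within $O(m^{-1/2})$ of the limiting one. Each $\mathsf h_j$ with $x_j\ne x_i$ has positive variance given $\mathsf h_i$. Under the coupling, the patterns therefore differ with probability $O(m^{-1/4})$. This proves (15).

Since (15) holds for all intervals at once, it can be integrated against any function of bounded variation, even a random one. So (14) equals
$$\sum_jc_j\alpha_jC_{ij}\cdot2\sum_\varepsilon\varepsilon_j\nu_\varepsilon+O(w\tau).$$
If $i$ is a value, then $\mathsf q=\mathsf h_i$ and every $\nu_\varepsilon$ is zero. If $i$ is a derivative, then $\mathsf q$ is independent of $\mathsf h_i$. With $\rho=\Phi_{l-1}(\rho_{ij})$ we then get
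$$2\sum_\varepsilon\varepsilon_j\nu_\varepsilon=\frac{\mathbb E[\mathsf q\mathsf h_j]}{\pi\sqrt{1-\rho^2}}=\varphi''(\rho)\,\Phi_{l-1}'(\rho_{ij})\,v_i^Tx_j .$$
Substituting $\alpha_j$ and $C_{ij}$ proves (5).

For (6), let $\psi(x)=\max(0,\min(1,2-|x|/\tau))$. This function dominates the indicator of $[-\tau,\tau]$, is $1/\tau$-Lipschitz, has total variation $2$, and has integral $3\tau$. The same net argument and four steps, with the factors $b_{i,r}$ and $q_r$ replaced by $1$, give $s\sum_r\psi(\bar h_r+X_r)\prec w\tau$. ∎

*Random signs.* If $L=1$ and $W^2$ consists of uniform signs, the parts of Lemma 1 that involve $W^2$ are immediate. In Lemma 2 we take $g_j=b_j$, and then $X_r=\sqrt2\sum_jc_j\alpha_j\varepsilon_j(r)W^2_r$ exactly. Hoeffding's inequality replaces Step 2, and Step 3 holds without error with $V=0$ and all $\mathsf g_j$ equal to one random sign. In Section 3.2, the convergence and the tail bound for $p(\theta(0))$ follow from the central limit theorem and Hoeffding's inequality.

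## B Proof of Proposition 1

We expand the kernel in tensor powers, as is done for value labels in [18]. We have $\varphi(0)=1/\pi$, $\varphi'(0)=1/2$ and $\varphi''(\rho)=1/(\pi\sqrt{1-\rho^2})$. So the Taylor coefficients of $\varphi$ are nonnegative, and those of even order are positive. The same then holds for $\Phi_L(\rho)=\sum_ra_r\rho^r$. Moreover $\sum_ra_r=\Phi_L(1)=1$ and $\sum_rra_r=\Phi_L'(1)=1$.

Assign to a value observation the tensor $x_j^{\otimes r}$, and to a derivative the tensor $\frac{d}{dt}(x_j+tv_j)^{\otimes r}|_{t=0}$. Let $K^{(r)}$ be the Gram matrix of these tensors over $j\le n$. By Definition 1,
$$K=\sum_ra_rK^{(r)}.$$

For $r\ge2$, the diagonal entries of $K^{(r)}$ are $1$ or $r$. Off-diagonal entries with $x_i=x_j$ vanish by Assumption 1. The remaining entries have modulus at most $r^2(1-\delta_1^2/2)^{r-2}$. For a large even $r$, Gershgorin's theorem therefore gives $K^{(r)}\succeq\frac12I$. Hence $K\succeq\frac12a_rI$, and $\lambda_*\ge\frac12a_r\min_j\Lambda_{jj}>0$. ∎
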